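# The Sharp Hessian Tolerance of Incremental Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental quasi-Newton methods minimize a sum of $n$ functions on $\mathbb R^d$ by storing one quadratic model per function and refreshing the models cyclically. Existing analyses require relative Hessian errors of order $1/\kappa$, where $\kappa$ is the condition number. The Sharpened Lazy Incremental Quasi-Newton method (SLIQN) also applies a correction that makes every model overestimate the curvature. We determine how much of this the cyclic scheme needs. For fixed matrices, the largest tolerable relative error is $(1+o(1))\pi/\ln\min\{n,d,\kappa\}$. Below this value the iteration converges globally. Above it the iteration can diverge, even on a quadratic whose total Hessian is known exactly. More generally, the threshold applies to the geometric mean of the overestimation and the underestimation, which explains the role of the correction. We then prove that SLIQN converges superlinearly from initial errors of order $1/\log\min\{n,d,\kappa\}$. This enlarges its known convergence radius by a factor of $d\kappa$, up to the logarithm. Finally, without its correction, SLIQN can amplify the optimality gap by $e^{\Omega(n)}$ in one pass, for any fixed level of initial relative error.

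## 1 INTRODUCTION

This paper concerns the problem
$$
x^\star=\arg\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{$\mathcal P$}
$$
with $\mu$-strongly convex, $L$-smooth components whose Hessians are Lipschitz. We write $\kappa=L/\mu$ and $\nu=\min\{n,d,\kappa\}$.

The Incremental Quasi-Newton method (IQN) of Mokhtari et al. (2018) keeps a quadratic model of each $f_i$. Each iteration minimizes the sum of the models and refreshes one of them, in cyclic order. SLIQN (Lahoti et al., 2024) and its symmetric rank-one successor LISR (Liu et al., 2024) use the same scheme and attain explicit superlinear rates at $O(d^2)$ cost per iteration.

These guarantees come with two demands. The first is accuracy. The analyses use a Euclidean one-step inequality that contracts once the Hessian errors fall below $\mu$, which in the worst case is a relative error of $1/\kappa$. The second is one-sidedness. SLIQN and LISR inflate all their matrices once per pass so that they dominate the Hessians. Implementing this correction cheaply is the purpose of SLIQN's lazy scaling, yet its authors also report good performance with the correction switched off.

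A batch iteration $x^+=x-B^{-1}\nabla f(x)$ makes neither demand. It converges whenever $(1-\theta)B\preceq\nabla^2f\preceq(1+\theta)B$ with $\theta<1$. This raises a question:

*How much relative Hessian error can the cyclic incremental scheme tolerate, and is the correction needed by the algorithm or only by its proof?*

We first answer the question for fixed matrices. Suppose that they overestimate the curvature by a relative amount at most $a$ and underestimate it by at most $b\le a$. The boundary between guaranteed convergence and possible divergence is
$$
\sqrt{ab}=(1+o(1))\frac{\pi}{\ln\nu}
$$
(Theorems 1 and 2). Thus no constant two-sided accuracy is sufficient, whereas overestimation alone is always safe.

We then turn to matrices that change. SLIQN and LISR converge superlinearly from initial errors of order $1/\log\nu$ in both the matrices and the iterate (Theorem 3 and Corollary 2). Uncorrected SLIQN is stable in the same range. Once its matrix error exceeds a constant multiple of $1/\log n$, it can move away from the solution exponentially fast (Theorem 4).

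## 2 RELATED WORK

Sums of stored models also underlie Finito (Defazio et al., 2014), MISO (Mairal, 2015) and the incremental Newton method of Rodomanov and Kropotov (2016). The monotonicity argument for majorizing models, which corresponds to $b=0$, is Mairal's. The correction and the greedy update are due to Rodomanov and Nesterov (2021). Gao et al. (2020) brought them to the incremental setting, and Jin et al. (2022) introduced the sharpened update. We know of no earlier result that identifies the tolerable relative error of the cyclic scheme. Table 1 compares the guarantees.

Our logarithm comes from triangular truncation (Gohberg and Krein, 1970; Mathias, 1993). The closest uses in numerical analysis are by Oswald (1994) and Oswald and Zhou (2015), who obtain logarithmic factors in the rates of SOR and Kaczmarz iterations. Those iterations converge whatever the size of the logarithm. Here it decides whether convergence occurs at all. For cyclic block updates of general nonexpansive maps, Chow et al. (2017) use diminishing steps or steps of order $1/n$. The iterations studied here are undamped.

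We borrow three techniques. Lemma 2 adapts the Gohberg–Krein estimate, with an affine-invariant measure of heterogeneity in place of rank. Lemma 3 uses a dyadic decomposition in the style of Christ and Kiselev (2001). Theorem 1 combines co-coercivity inequalities in the spirit of Lessard et al. (2016).

| Method | Tolerated matrix error | Initial distance $M\Vert x^0-x^\star\Vert_\star$ | Source |
|---|---|---|---|
| SLIQN | order $1/\kappa$, relative trace | order $1/(d\kappa)$ | Lahoti et al. (2024) |
| SLIQN, LISR | order $1/\log\nu$, relative norm | order $1/\log\nu$ | Theorem 3, Corollary 2 |
| Uncorrected SLIQN (stability) | order $1/\log\nu$, sharp in $n$ | order $1/\log\nu$ | Theorems 3, 4 |
| Fixed matrices | $(1+o(1))\pi/\ln\nu$, sharp | arbitrary | Corollary 1 |

*Table 1: Sufficient conditions for cyclic methods. The constant $M$ and the norm are defined in Section 5.1.*

## 3 NOTATION AND PRELIMINARIES

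We write $\|x\|_A^2=\langle x,Ax\rangle$ and denote the standard basis by $\mathbf e_1,\dots,\mathbf e_d$. For $A,B\succ0$, relative error is measured by the metric
$$
\operatorname{dist}(B,A)=\min\{\delta\ge0:\ e^{-\delta}A\preceq B\preceq e^{\delta}A\}.
$$
We also use $\sigma(B,A)=\operatorname{tr}(A^{-1}B)-d$. If $B\succeq A$, then $\operatorname{dist}(B,A)\le\sigma(B,A)$.

For $A_1,\dots,A_n\succ0$ with sum $\bar A$, define their *heterogeneity*
$$
m(A_1,\dots,A_n)=\sum_{i=1}^n\|\bar A^{-1/2}A_i\bar A^{-1/2}\|.
$$
The matrices inside the norms sum to $I$, so $1\le m\le\min\{n,d\}$. If $\mu I\preceq A_i\preceq LI$ for all $i$, then also $m\le\kappa$. For any index set $\mathcal I$, Cauchy–Schwarz gives
$$
\Big\|\sum_{j\in\mathcal I}v_j\Big\|_{\bar A^{-1}}^2\le\sum_{j\in\mathcal I}\|v_j\|_{A_j^{-1}}^2. \tag{1}
$$

### 3.1 The Cyclic Scheme

After iteration $t$, the method stores pairs $(z_i^t,B_i^t)$, starting from $z_i^0=x^0$. They define the model
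$$
G_t(x)=\sum_{i=1}^n\Big(f_i(z_i^t)+\langle\nabla f_i(z_i^t),x-z_i^t\rangle+\tfrac12\|x-z_i^t\|_{B_i^t}^2\Big).
$$
Iteration $t$ computes $x^t=\arg\min G_{t-1}$. For $i=1+((t-1)\bmod n)$, it then sets $z_i^t=x^t$ and may update $B_i$. Epoch $k$ consists of iterations $(k-1)n+1,\dots,kn$.

Suppose that only the $i$th pair changes at iteration $t$, and put
$$
s_t=x^t-z_i^{t-1},\qquad r_t=B_i^{t-1}s_t-\nabla f_i(x^t)+\nabla f_i(z_i^{t-1}).
$$
Since $\nabla G_{t-1}(x^t)=0$, we have $\nabla G_t(x^t)=-r_t$. Hence
$$
x^{t+1}=x^t+(\bar B^t)^{-1}r_t,\qquad \bar B^t=\sum_jB_j^t. \tag{2}
$$

### 3.2 Sharpened Lazy Updates

The BFGS operator and the greedy direction are
$$
\mathrm{BFGS}(B,A,u)=B-\frac{Buu^\top B}{\langle u,Bu\rangle}+\frac{Auu^\top A}{\langle u,Au\rangle},\qquad
\bar u(B,A)\in\arg\max_{u\in\{\mathbf e_j\}}\frac{\langle u,Bu\rangle}{\langle u,Au\rangle}.
$$
An update with $u=0$ is skipped.

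SLIQN uses correction parameters $\alpha_k\ge0$. At the start of epoch $k$, it lazily multiplies every stored matrix by $(1+\alpha_{k-1})^2$. When it visits a stored pair $(z,D)$ of component $i$ with the new point $z^+$, it computes
$$
Q=\mathrm{BFGS}\big(D,(1+\alpha_{k-1})K,z^+-z\big),\qquad D^+=\mathrm{BFGS}\big(Q,A^+,\bar u(Q,A^+)\big). \tag{3}
$$
Here $A^+=\nabla^2f_i(z^+)$, and $K$ is the average of $\nabla^2f_i$ over $[z,z^+]$. We write $B_i^0$ for the initial matrices before any inflation. *Uncorrected* SLIQN has $\alpha_k\equiv0$.

## 4 PROPOSED HARD INSTANCES

Both lower bounds are built from trigonometric least squares, with the samples visited in their natural order. Fix integers $p\ge1$ and $N\ge2p$. Identify $\mathbb R^{2p}$ with $\mathbb C^p$ and $\mathbb R^2$ with $\mathbb C$. Define the real-linear maps
$$
C_tx=N^{-1/2}\sum_{j=1}^p\omega_j^t x_j,\qquad \omega_j=e^{\mathrm i\varphi_j},\qquad\varphi_j=\frac{(2j-1)\pi}{N}.
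$$
Then $C_t^\top y=N^{-1/2}(\omega_j^{-t}y)_j$, $\|C_t\|^2=p/N$ and $C_{t+N}=-C_t$. Let $J=\operatorname{diag}(1,-1)$ denote complex conjugation. Summing geometric series gives
$$
\sum_{t=1}^NC_t^\top C_t=I,\qquad\sum_{t=1}^NC_t^\top JC_t=0. \tag{4}
$$

The error in the $t$th matrix will overweight the real part of $C_tx$ and underweight its imaginary part. By (4), balanced errors of this kind cancel in the total Hessian. Nevertheless, they can sustain the following growing sequence.

**Lemma 1.** *For $\rho\ge1$ and $y\in\mathbb C$, define*
$$
X_t=N^{-1/2}\Big(\frac{(\rho/\omega_j)^t}{\rho/\omega_j-1}\,y\Big)_{j=1}^p,\qquad g(\rho)=\frac1N\sum_{j=1}^p\frac{\omega_j}{\rho-\omega_j}.
$$
*Then $X_{t+1}-X_t=\rho^tC_t^\top y$, $\ C_tX_t=\rho^tg(\rho)y$, and $X_{t+N}=-\rho^NX_t$.*

The identities follow by substitution, using $\omega_j^N=-1$. Because only positive frequencies occur, the imaginary parts in $g(1)$ add up like a harmonic series.

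## 5 THEORETICAL ANALYSIS

### 5.1 Assumptions

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$.

**Assumption 2.** Each $\nabla^2f_i$ is $\tilde L$-Lipschitz.

Assumption 2 is needed only in Section 5.3. Put $M=\tilde L\mu^{-3/2}$ and $\|x\|_\star=\|x\|_{\nabla^2f(x^\star)}$. The assumptions imply
$$
\nabla^2f_i(y)\preceq(1+M\|y-x\|_\star)\nabla^2f_i(x). \tag{5}
$$

### 5.2 The Threshold for Fixed Matrices

In this section the matrices $B_i\succ0$ do not change, and
$$
(1-a)B_i\preceq\nabla^2f_i(x)\preceq(1+b)B_i\quad\text{for all }i,x,\qquad 0\le b\le a,\quad 0<a<1. \tag{6}
$$
Set
$$
\Gamma=2+\frac1\pi\ln m(B_1,\dots,B_n).
$$
The analysis has three parts. Lemma 2 bounds how much an epoch can amplify the residuals in (2). Theorem 1 turns this bound into global convergence. Theorem 2 shows that the constant $1/\pi$ is optimal.

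**Lemma 2.** *For all $u_1,\dots,u_n,v_1,\dots,v_n\in\mathbb R^d$,*
$$
\sum_{i=1}^n\Big\|\bar B^{-1}\Big(\sum_{j<i}u_j+\sum_{j\ge i}v_j\Big)\Big\|_{B_i}^2\le\frac{\Gamma^2}{2}\sum_{j=1}^n\Big(\|u_j\|_{B_j^{-1}}^2+\|v_j\|_{B_j^{-1}}^2\Big).
$$

The proof is in Appendix B.1. Unlike Lemma 1 of Lahoti et al. (2024), this inequality treats a whole epoch at once and measures each component in its own norm.

**Theorem 1.** *Assume (6) and $ab\,\Gamma^2<1$. From every $x^0$, the cyclic scheme satisfies $\|x^t-x^\star\|^2=O(\lambda^{t/n})$, where*
$$
\lambda=\Big(1+\frac{1-ab\,\Gamma^2}{\Xi}\Big)^{-1},\qquad\Xi=1+\frac{a(a-b)\Gamma^2}{1-a}.
$$

The proof is in Appendix B.2. When $b>0$, the minimum of the model need not decrease. Adding the squared residuals of the last epoch to a multiple of that minimum restores monotonicity.

**Theorem 2.** *Let $n,d,\kappa$ be given with $\nu\ge3$. Suppose that $0<b\le a<1$ and*
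$$
\sqrt{ab}\,(\ln\nu-\ln\ln\nu-4)\ge\pi.
$$
*There are $n$ quadratics on $\mathbb R^d$ with $L/\mu\le\kappa$, and matrices satisfying (6), for which $\limsup_t\|x^t\|^{1/t}>1$ for almost every $x^0$. If $a=b$, these matrices also satisfy $\sum_iB_i=\sum_i\nabla^2f_i$.*

The proof is in Appendix B.3. Under (6), $m(B_1,\dots,B_n)\le\nu(1+b)/(1-a)$. The two theorems therefore match as $\nu\to\infty$ whenever $a$ stays bounded away from $1$. Taking $a=b$ gives the following.

**Corollary 1.** *Let $\theta^\star(n,d,\kappa)$ be the supremum of those $\theta<1$ for which (6) with $a=b=\theta$ guarantees convergence from every $x^0$ on all instances with $L/\mu\le\kappa$. For all sufficiently large $\nu$,*
$$
\frac{\pi}{\ln\nu+8}\le\theta^\star(n,d,\kappa)\le\frac{\pi}{\ln\nu-\ln\ln\nu-4}.
$$

**Remark 1 (how much correction is needed).** Start from matrices with $a=b=\theta$ and multiply all of them by $\omega\in[1,1+\theta]$. The new parameters satisfy $ab=(\theta^2-(\omega-1)^2)/\omega^2$. For fixed $\theta$, the least safe inflation is therefore
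$$
\omega=1+\theta-(1+o(1))\frac{\pi^2(1+\theta)^2}{2\theta\ln^2\nu}.
$$
Asymptotically, the full correction $1+\theta$ is necessary.

**Remark 2 (the order matters).** Let $\Omega=\sum_i\|z_i-x^\star\|_{B_i}^2$. By (1) and (6), the model minimizer satisfies $\|x-x^\star\|_{\bar B}^2\le a^2\Omega$. Refreshing a uniformly random index thus gives $\mathbb E\,\Omega^+\le(1-(1-a^2)/n)\Omega$. Independent sampling has the batch threshold $1$.

### 5.3 A Larger Convergence Region for SLIQN

Lemma 2 does not apply when $\bar B^t$ changes during an epoch. For that case put
$$
H_i=\nabla^2f_i(x^\star),\qquad\Lambda=2+\lceil\log_2m(H_1,\dots,H_n)\rceil\le3+\log_2\nu.
$$
Call a pair $(z,B)$ of component $i$ *$\vartheta$-accurate* if $\pm(B-H_i)\preceq H_i/(10\Lambda)$ and
$$
\|B(z-x^\star)-\nabla f_i(z)+\nabla f_i(x^\star)\|_{H_i^{-1}}\le\vartheta\|z-x^\star\|_{H_i}.
$$

**Lemma 3.** *Consider an epoch that replaces the pairs $(z_j,B_j)$ by $(z_j^+,B_j^+)$. Let $\vartheta\le1/(10\Lambda)$ and $1\le T\le n$. Suppose that all the old pairs, and the new pairs with $j<T$, are $\vartheta$-accurate. Then*
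$$
\max\Big\{\sum_{j\le T}\|z_j^+-x^\star\|_{H_j}^2,\ \|z_T^+-x^\star\|_{\bar H}^2\Big\}\le(5\Lambda\vartheta)^2\sum_{j=1}^n\|z_j-x^\star\|_{H_j}^2.
$$

The proof is in Appendix C.1. It does not depend on how the new matrices are produced.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\eta\le1/(100\Lambda)$. Suppose that*
$$
M\|x^0-x^\star\|_\star\le\eta,\qquad\operatorname{dist}(B_i^0,\nabla^2f_i(x^0))\le\eta\quad\text{for all }i.
$$

*(i) If $0\le\alpha_k\le2^{-k}\eta$ for all $k$, then SLIQN satisfies $\|x^t-x^\star\|_\star\le2^{-\lceil t/n\rceil}\|x^0-x^\star\|_\star$.*

*(ii) If $\alpha_k=2^{-k}\eta$ for all $k$ and $B_i^0\succeq\nabla^2f_i(x^0)$ for all $i$, then*
$$
\|x^t-x^\star\|_\star\le\|x^0-x^\star\|_\star\prod_{j=0}^{\lceil t/n\rceil-1}\min\Big\{\frac12,\ \Sigma\gamma^j\Big\}.
$$
*Here $\gamma=\max\{\frac34,1-\frac1{d\kappa}\}$ and $\Sigma=6\Lambda(\sigma_0+17d\eta)\le2d$, with $\sigma_0=\max_i\sigma(B_i^0,\nabla^2f_i(x^0))$.*

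**Corollary 2.** *Part (ii) also holds for LISR-1, which replaces (3) by one greedy SR1 update, with $\gamma=\max\{\frac34,1-\frac1d\}$ and $\Sigma=2d\kappa$.*

Both proofs are in Appendix C.2.

**Remark 3.** The proof of Lemma 2 in Lahoti et al. (2024) requires $\sigma_0<1/(2\kappa)$ and $M\sqrt L\|x^0-x^\star\|<1/(8d\kappa)$. Since $\|\cdot\|_\star\le\sqrt L\|\cdot\|$, Theorem 3 enlarges the radius by a factor of order $d\kappa/\Lambda$ or more. It also admits $\sigma_0$ of order $d/\Lambda$. For $d\kappa\ge4$, the leading term of the rate after $k$ epochs is still $(1-1/(d\kappa))^{k^2/2}$.

### 5.4 SLIQN Without the Correction

The two BFGS updates in (3) might be expected to repair the matrices before an instability develops. They need not do so.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $\eta\in(0,1]$ and $n\ge e^{C/\eta}$, there are strongly convex quadratics $f_1,\dots,f_n$ in dimension $d\le n$, a point $x^0\ne x^\star$, and matrices with $\operatorname{dist}(B_i^0,\nabla^2f_i)\le\eta$, such that uncorrected SLIQN satisfies*
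$$
f(x^t)-f(x^\star)\ge\exp\big(ne^{-C/\eta}\big)\big(f(x^0)-f(x^\star)\big)\quad\text{for some }t\le n.
$$

The proof is in Appendix D. It arranges for the greedy update to undo the classical update on all coordinates but one. The theorem shows that the tolerance in Theorem 3(i) has the optimal order in $n$.

**Remark 4.** Multiplying these initial matrices by $e^\eta$ removes the growth. By Lemma A.1, the models then majorize their components at all times. Hence $nf(x^{t+1})\le\min G_t\le G_t(x^t)\le\min G_{t-1}$, and $f(x^t)\le f(x^0)$ for all $t$.

**Remark 5.** On nonquadratic problems, exact initial Hessians do not prevent the growth. In the instance of Theorem 4, $x^0=0$. Add to each $f_i$ the function $\frac12\chi(\|x\|_{H_i}^2/r^2)\langle x,(B_i^0-H_i)x\rangle$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$. Then $\nabla^2f_i(0)=B_i^0$. For small $\eta$, the Hessian stays within relative error $O(\eta)$ of $H_i$ everywhere. For small $r$, the minimizer, the iterates used in the proof, and their function values are unchanged.

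## 6 CONCLUSION AND FUTURE WORK

With fixed matrices, the cyclic scheme tolerates a relative Hessian error of $(1+o(1))\pi/\ln\nu$. Instability requires errors of both signs, and the correction removes one of the signs. An epoch-wise analysis also gives SLIQN and LISR convergence regions that depend only logarithmically on $\nu$.

Several questions remain. We obtain the constant $\pi$ only for fixed matrices. Theorem 4 establishes transient growth rather than failure to converge, and it does not bound the condition number of the instance. We also do not know whether *corrected* SLIQN needs the factor $1/\Lambda$ in its radius.

# Appendix

## A ESTABLISHED RESULTS

**Lemma A.1** (Rodomanov and Nesterov, 2022, Lemmas 2.1–2.2; 2021, Theorem 2.5). *Let $A,B\succ0$ and $B^+=\mathrm{BFGS}(B,A,u)$.*

1. *If $\xi^{-1}A\preceq B\preceq\xi'A$ with $\xi,\xi'\ge1$, then $B^+$ satisfies the same bounds. In particular, $\operatorname{dist}(B^+,A)\le\operatorname{dist}(B,A)$.*
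2. *If $B\succeq A$, then $\sigma(B^+,A)\le\sigma(B,A)$.*
3. *If $B\succeq A$, $\mu I\preceq A\preceq LI$ and $u=\bar u(B,A)$, then $\sigma(B^+,A)\le(1-\frac1{d\kappa})\sigma(B,A)$.*

Write $D_\phi(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$.

**Lemma A.2** (Nesterov, 2004, Theorem 2.1.5). *If $0\preceq\nabla^2\psi\preceq\ell B$ everywhere, then*
$$
2\ell D_\psi(x,z)\ge\|\nabla\psi(x)-\nabla\psi(z)\|_{B^{-1}}^2.
$$

Finally, let $K$ be the average of $\nabla^2f_i$ over $[x,y]$, and let $A$ be the Hessian at either endpoint. Integrating (5), with Jensen's inequality for the lower bound, gives the standard estimate
$$
\operatorname{dist}(K,A)\le\ln\big(1+\tfrac M2\|y-x\|_\star\big). \tag{7}
$$

## B ANALYSIS FOR FIXED MATRICES

### B.1 Proof of Lemma 2

Change variables so that $\bar B=I$. Then $m=\sum_j\|B_j\|$, and $Vx=(B_j^{1/2}x)_j$ is an isometry. Split the orthogonal projector $\Pi=VV^\top$ as $\mathcal L+\mathcal D+\mathcal L^\top$, with $\mathcal L$ strictly block lower triangular and $\mathcal D$ block diagonal. Put $S=\mathcal L-\mathcal L^\top$.

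**Step 1: $\|S\|\le(2+\ln m)/\pi$.** Since $\mathrm iS$ is Hermitian, it suffices to bound $|w^*Sw|$ for complex unit vectors $w=(w_j)$. Partition $[0,1]$ into consecutive intervals of lengths $\|w_j\|^2$. On the $j$th interval, when its length is positive, put $Y(\tau)=B_j^{1/2}w_j/\|w_j\|^2$. Then
$$
w^*Sw=\int_0^1\!\!\int_0^1\operatorname{sgn}(\tau-\tau')\,Y(\tau)^*Y(\tau')\,d\tau'\,d\tau,
$$
because the diagonal squares contribute zero.

The functions $e^{\mathrm i\pi k\tau}$, for odd $k\in\mathbb Z$, form an orthonormal basis of $L^2[0,1]$. They are eigenfunctions of the kernel $\operatorname{sgn}(\tau-\tau')$, with eigenvalues $2/(\mathrm i\pi k)$. If $\hat Y_k$ are the coefficients of $Y$, then
$$
|w^*Sw|=\frac2\pi\Big|\sum_{k\text{ odd}}\frac{\|\hat Y_k\|^2}{k}\Big|.
$$
Each coefficient has the form $V^\top(c_jw_j)_j$ with $|c_j|\le1$, so $\|\hat Y_k\|\le1$. Parseval's identity gives $\sum_k\|\hat Y_k\|^2\le\sum_j\|B_j\|=m$.

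The positive and negative parts of the sum are therefore each at most
$$
\max\Big\{\sum_{j\ge1}\frac{c_j}{2j-1}:\ 0\le c_j\le1,\ \sum_jc_j\le m\Big\}\le1+\tfrac12\ln m.
$$
For integer $m$, the last inequality follows from $\frac1{2j-1}\le\frac12\ln\frac j{j-1}$ for $j\ge2$. For other $m$, it follows by concavity of the logarithm.

**Step 2.** Let $\mathbf u=(B_j^{-1/2}u_j)_j$ and $\mathbf v=(B_j^{-1/2}v_j)_j$. The left side of the lemma equals
$$
\|\mathcal L\mathbf u+(\mathcal D+\mathcal L^\top)\mathbf v\|^2=\Big\|\Pi\frac{\mathbf u+\mathbf v}2+(S-\mathcal D)\frac{\mathbf u-\mathbf v}2\Big\|^2.
$$
By Cauchy–Schwarz and $\|\mathcal D\|\le1$, this is at most $\frac12\big(1+(1+\|S\|)^2\big)(\|\mathbf u\|^2+\|\mathbf v\|^2)$. Finally, $1+(1+2/\pi+x)^2\le(2+x)^2$ for $x\ge0$. ∎

### B.2 Proof of Theorem 1

Let $F=\sum_if_i$, $q=ab\,\Gamma^2$ and $\phi_i=\frac12\|\cdot\|_{B_i}^2-f_i$. Then $-bB_i\preceq\nabla^2\phi_i\preceq aB_i$ and
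$$
G_t(x)=F(x)+\sum_iD_{\phi_i}(x,z_i^t). \tag{8}
$$

**Step 1: one iteration.** Let $i$ be the index visited at iteration $t$, and put $\Delta_t=D_{\phi_i}(x^t,z_i^{t-1})$. By (8),
$$
\min G_t\le G_t(x^t)=\min G_{t-1}-\Delta_t.
$$
Moreover, $r_t=\nabla\phi_i(x^t)-\nabla\phi_i(z_i^{t-1})$ and $D_{\phi_i}(z_i^{t-1},x^t)=\langle r_t,s_t\rangle-\Delta_t$.

Apply Lemma A.2 to $\phi_i+\frac b2\|\cdot\|_{B_i}^2$, with its arguments in both orders. It shows that $\Delta_t$ and $\langle r_t,s_t\rangle-\Delta_t$ are each at least
$$
\frac{\|r_t\|_{B_i^{-1}}^2+2b\langle r_t,s_t\rangle-ab\|s_t\|_{B_i}^2}{2(a+b)}.
$$
Adding these two inequalities with weights $2a$ and $2b$ cancels the inner products:
$$
2(a-b)\Delta_t\ge\|r_t\|_{B_i^{-1}}^2-ab\|s_t\|_{B_i}^2. \tag{9}
$$

**Step 2: one epoch.** Let $R_k$ be the sum of $\|r_t\|_{B_i^{-1}}^2$ over epoch $k$, and define
$$
U_k=\min G_{kn}-F(x^\star),\qquad\Phi_k=2(a-b)U_k+\tfrac12R_k.
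$$
For $t>n$, (2) gives $s_t=\bar B^{-1}(r_{t-n}+\dots+r_{t-1})$. By Lemma 2, the sum of $\|s_t\|_{B_i}^2$ over an epoch $k\ge2$ is at most $\frac12\Gamma^2(R_k+R_{k-1})$. Summing (9) and using $a\ge b$ yields
$$
\Phi_{k-1}-\Phi_k\ge\frac{1-q}2(R_k+R_{k-1}). \tag{10}
$$

**Step 3: comparing $\Phi_k$ with $R_k$.** Put $x=x^{kn+1}$, $z_i=z_i^{kn}$ and $W=\sum_i\|x-z_i\|_{B_i}^2$. Since $x-z_i=\bar B^{-1}\sum_{j\ge i}r_{(k-1)n+j}$, Lemma 2 gives $W\le\frac12\Gamma^2R_k$.

From $\nabla G_{kn}(x)=0$, (8) and (1),
$$
\|\nabla F(x)\|_{\bar B^{-1}}^2\le a^2W. \tag{11}
$$
Strong convexity gives $0\le F(x)-F(x^\star)\le a^2W/(2(1-a))$. Also, $\sum_iD_{\phi_i}(x,z_i)$ lies in $[-bW/2,\,aW/2]$. Hence $-bW\le2U_k\le aW/(1-a)$, and so
$$
\frac{1-q}2R_k\le\Phi_k\le\frac\Xi2R_k.
$$
Together with (10), this gives $\Phi_k\le\lambda\Phi_{k-1}$ and $R_k=O(\lambda^k)$. By (11), $\|x^{kn+1}-x^\star\|^2=O(\lambda^k)$. Finally, (1) and (2) give $\|x^t-x^{kn+1}\|_{\bar B}^2\le R_k$ for all $t$ in epoch $k$. ∎

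### B.3 Proof of Theorem 2

**Step 1: the instance.** Put $\epsilon=1/\ln\nu$, $p=\lfloor\epsilon\nu/5\rfloor$ and $N=n$. The hypothesis forces $\epsilon\nu\ge e^7$, so $p\ge\epsilon\nu/10$. Also $N\ge4p$ and $d\ge2p$. Extend $C_t$ by zero on the remaining $d-2p$ coordinates. With $\Theta=\operatorname{diag}(a,-b)$, set
$$
B_t=C_t^\top C_t+\frac\epsilon NI,\qquad E_t=C_t^\top\Theta C_t,\qquad f_t(x)=\tfrac12\langle x,(B_t-E_t)x\rangle.
$$
Condition (6) holds. The Hessians have eigenvalues in $[\epsilon/N,(2p+\epsilon)/N]$, so $L/\mu\le1+2p/\epsilon\le\nu$. If $a=b$, then $\sum_{t=1}^NE_t=0$ by (4).

With the convention $x^t=x^0$ for $t\le0$, (2) becomes
$$
x^{t+1}-x^t=(1+\epsilon)^{-1}E_t(x^t-x^{t-n}),\qquad t\ge1. \tag{12}
$$

**Step 2: a growing solution.** Let $\tilde g(\rho)=(1+\rho^{-n})g(\rho)/(1+\epsilon)$, viewed as a real $2\times2$ matrix. By Lemma 1, $X_t$ satisfies the recurrence (12) whenever $y=\Theta\tilde g(\rho)y$. A nonzero such $y$ exists when
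$$
\det(I-\Theta\tilde g)=1-(a-b)\operatorname{Re}\tilde g-ab|\tilde g|^2
$$
vanishes. This determinant tends to $1$ as $\rho\to\infty$. At $\rho=1$,
$$
2g(1)=-\frac pN+\frac{\mathrm i}N\sum_{j=1}^p\cot\frac{\varphi_j}2.
$$
Since $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$ and $N\ge4p$,
$$
\operatorname{Im}2g(1)\ge\frac2\pi\sum_{j=1}^p\frac1{2j-1}-\frac1{2\pi}\ge\frac{\ln(2p+1)}\pi-\frac1{2\pi}\ge\frac{\ln p}\pi.
$$
The determinant at $\rho=1$ is thus at most $1+\epsilon-ab\ln^2p/(\pi^2(1+\epsilon)^2)$. This is negative, because
$$
(1+\epsilon)^{-3/2}\ln p\ge\ln p-\tfrac32>\ln\nu-\ln\ln\nu-4.
$$
Hence the determinant vanishes at some $\rho>1$. Fix this $\rho$ and a corresponding $y\ne0$.

**Step 3: almost every initialization diverges.** Put $\zeta=-\rho^{-n}$ and
$$
P_i=I+\frac{1-\zeta}{1+\epsilon}E_i,\qquad P=P_n\cdots P_1.
$$
Since $X_{t-n}=\zeta X_t$, we have $X_{i+1}=P_iX_i$ and $X_1=\zeta PX_1$. Thus $I-\zeta P$ is singular.

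Suppose that a run satisfies $\limsup_t\|x^t\|^{1/t}<\rho$. Then the series $\xi_i=\sum_{k\ge0}\zeta^k(x^{kn+i}-x^0)$ converge for $1\le i\le n+1$. Summing (12) gives $\xi_{i+1}=P_i\xi_i$, and therefore
$$
x^1-x^0=\xi_1-\zeta\xi_{n+1}=(I-\zeta P)\xi_1.
$$
But $x^1-x^0=-\bar B^{-1}(\sum_i\nabla^2f_i)x^0$ is an invertible linear function of $x^0$. So $x^0$ lies in a fixed proper subspace. ∎

## C LOCAL ANALYSIS WITH CHANGING MATRICES

### C.1 Proof of Lemma 3

Change variables so that $\bar H=I$, and put $\theta=1/(10\Lambda)$. Let
$$
v_j=B_j(z_j-x^\star)-\nabla f_j(z_j)+\nabla f_j(x^\star),
$$
and define $v_j^+$ in the same way for $j<T$. For $j\ge T$, redefine $B_j^+=B_j$ and $v_j^+=0$. For $1\le t\le n$, define $e_t$ by
$$
\bar B_te_t=\sum_{j<t}v_j^++\sum_{j\ge t}v_j,\qquad\bar B_t=\sum_{j<t}B_j^++\sum_{j\ge t}B_j\succeq(1-\theta)I.
$$
Since $\sum_j\nabla f_j(x^\star)=0$, we have $e_t=z_t^+-x^\star$ for $t\le T$. Put
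$$
R^2=\sum_j\|z_j-x^\star\|_{H_j}^2,\qquad S^2=\sum_t\|e_t\|_{H_t}^2,\qquad
\beta=\Big(\sum_j\|v_j\|_{H_j^{-1}}^2\Big)^{1/2}+\Big(\sum_j\|v_j^+\|_{H_j^{-1}}^2\Big)^{1/2}.
$$
Accuracy gives $\beta\le\vartheta(R+S)$, and (1) gives $\|e_t\|\le\beta/(1-\theta)$. We show that $S\le3\Lambda\beta$.

**Step 1: nested partitions.** Let $\tau_t=\sum_{j<t}\|H_j\|$ and $P=\Lambda-2$, so that $0\le\tau_t<2^P$. For $0\le l\le P$, group the indices into *cells of level $l$* according to the value of $\lfloor\tau_t/2^{P-l}\rfloor$. There is one cell of level $0$, and each cell splits into at most two at the next level. A cell $\mathcal I$ of level $P$ satisfies $\sum_{t\in\mathcal I}\|H_t\|\le2$.

Let $[t]_l$ be the first index of the level-$l$ cell containing $t$, and put $S_l^2=\sum_t\|e_{[t]_l}\|_{H_t}^2$. Then $S_0=\|e_1\|\le2\beta$.

**Step 2: variation within a cell.** If a cell $\mathcal I$ starts at $t_0$ and $t\in\mathcal I$, then
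$$
\bar B_t(e_t-e_{t_0})=\sum_{t_0\le j<t}\big(v_j^+-v_j-(B_j^+-B_j)e_{t_0}\big).
$$
Here $\|(B_j^+-B_j)e\|_{H_j^{-1}}\le2\theta\|e\|_{H_j}$. Let $\delta_{\mathcal I}=\max_{t\in\mathcal I}\|e_t-e_{t_0}\|$. By (1) and the triangle inequality,
$$
Z_l:=\Big(\sum_{\mathcal I\text{ of level }l}\delta_{\mathcal I}^2\Big)^{1/2}\le\frac{\beta+2\theta S_l}{1-\theta}.
$$

**Step 3: summing over levels.** On a cell of level $l<P$, the difference $e_{[t]_{l+1}}-e_{[t]_l}$ takes at most one nonzero value. Since $\sum_tH_t=I$, it follows that $S_{l+1}\le S_l+Z_l$. At the last level, the bound $\sum_{t\in\mathcal I}\|H_t\|\le2$ gives $S\le S_P+\sqrt2Z_P$.

Writing $S_{P+1}=S$, we obtain $S_{l+1}\le(1+4\theta)S_l+2\beta$ for $0\le l\le P$. Thus
$$
S\le2\Lambda e^{4\theta\Lambda}\beta\le3\Lambda\beta\le3\Lambda\vartheta(R+S).
$$
As $3\Lambda\vartheta\le0.3$, this gives $S\le5\Lambda\vartheta R\le R/2$. Finally, $\|e_T\|\le\vartheta(R+S)/(1-\theta)\le2\vartheta R$. ∎

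### C.2 Proofs of Theorem 3 and Corollary 2

Put $\eta_k=2^{-k}\eta$, and note that $\eta\le1/200$. For a pair $(z,D)$ of component $i$, let
$$
\epsilon(z,D)=\operatorname{dist}(D,\nabla^2f_i(z))+M\|z-x^\star\|_\star.
$$

**Claim.** *A pair with $\epsilon\le9\eta$ is $\frac{10}9\epsilon$-accurate.*

Let $K_\star$ be the average Hessian on $[x^\star,z]$. By (5) and (7), the pairwise distances between $D$, $K_\star$ and $H_i$ are at most $\epsilon$. Hence
$$
\pm(D-H_i)\preceq10\eta H_i,\qquad\pm(D-K_\star)\preceq(e^\epsilon-1)e^\epsilon H_i\preceq\tfrac{10}9\epsilon H_i.
$$
The vector in the definition of accuracy is $(D-K_\star)(z-x^\star)$, so the claim follows.

**Part (i).** Let $(z_i^{(k)},B_i^{(k)})$ be the pair produced in epoch $k$, before the next inflation. For $k=0$, take $(x^0,B_i^0)$. Put
$$
A_i^{(k)}=\nabla^2f_i(z_i^{(k)}),\qquad\mathcal R_k^2=\frac1n\sum_i\|z_i^{(k)}-x^\star\|_{H_i}^2.
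$$
Then $\mathcal R_0=\|x^0-x^\star\|_\star$. We prove by induction that
$$
\mathcal R_k\le2^{-k}\mathcal R_0,\qquad\|z_i^{(k)}-x^\star\|_\star\le2^{-k}\mathcal R_0,\qquad\operatorname{dist}(B_i^{(k)},A_i^{(k)})\le9\eta-8\eta_k. \tag{13}
$$

*Base case.* For $k=0$, these follow from the hypotheses.

*Induction step.* Assume (13) for $k-1$. After inflation, the old pairs have $\epsilon\le9\eta-8\eta_{k-1}+3\eta_{k-1}$, so they are $10\eta$-accurate.

Proceed through $i=1,\dots,n$, assuming that the new pairs with $j<i$ are $10\eta$-accurate. Lemma 3 with $T=i$ gives $\|z_i^{(k)}-x^\star\|_\star\le\mathcal R_{k-1}/2$. In particular, $\frac M2\|z_i^{(k)}-z_i^{(k-1)}\|_\star\le\eta_{k-1}$.

Abbreviate $B=B_i^{(k-1)}$, $A=A_i^{(k-1)}$, $A^+=A_i^{(k)}$ and $\alpha=\alpha_{k-1}$. By (7),
$$
\operatorname{dist}(K,A),\ \operatorname{dist}(K,A^+)\le\ln(1+\eta_{k-1}). \tag{14}
$$
Applying Lemma A.1 to the two updates in (3) gives
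$$
\begin{aligned}
\operatorname{dist}(B_i^{(k)},A^+)&\le\operatorname{dist}(Q,(1+\alpha)K)+2\eta_{k-1}\\
&\le\operatorname{dist}((1+\alpha)B,K)+2\eta_{k-1}\le\operatorname{dist}(B,A)+4\eta_{k-1}.
\end{aligned} \tag{15}
$$
This proves the last bound in (13). The new pair has $\epsilon\le9\eta-7\eta_k$, so it is $10\eta$-accurate, and the inner induction continues. Lemma 3 with $T=n$ then gives $\mathcal R_k\le\mathcal R_{k-1}/2$.

**Part (ii).** Now $\alpha=\eta_{k-1}$. If $B\succeq A$, then (14) gives $(1+\alpha)^2B\succeq(1+\alpha)K\succeq A^+$. By Lemma A.1, both $Q$ and $B_i^{(k)}$ dominate $A^+$, so domination persists for all $k$. The same lemma and (14) give
$$
\operatorname{tr}((A^+)^{-1}Q)\le(1+\alpha)\operatorname{tr}(K^{-1}Q)\le(1+\alpha)^3\operatorname{tr}(K^{-1}B)\le(1+\alpha)^4\operatorname{tr}(A^{-1}B).
$$
This trace estimate follows Lahoti et al. (2024, Lemma B.2).

By (13), $\operatorname{tr}(A^{-1}B)\le e^{9\eta}d$. Let $\sigma_k=\max_i\sigma(B_i^{(k)},A_i^{(k)})$. The greedy step yields
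$$
\sigma_k\le\gamma(\sigma_{k-1}+4.5\,d\,\eta_{k-1}). \tag{16}
$$
Since $\gamma\ge3/4$, it follows that $\sigma_k\le\gamma^k(\sigma_0+13.5\,d\eta)$. Every pair used in epoch $k$ therefore has
$$
\epsilon\le\min\{9\eta,\ (\sigma_0+17d\eta)\gamma^{k-1}\}.
$$
By the claim and Lemma 3, both $\mathcal R_k$ and $\max_i\|z_i^{(k)}-x^\star\|_\star$ are at most $\min\{\frac12,\Sigma\gamma^{k-1}\}\mathcal R_{k-1}$. Multiplying these bounds proves the rate. The inequality $\Sigma\le2d$ follows from $\sigma_0\le2d\eta$. ∎

**Corollary 2.** LISR-1 takes $E=(1+\alpha)^2B-A^+$, selects a largest diagonal entry $E_{jj}$, and sets
$$
B^+=A^++E-E\mathbf e_j\mathbf e_j^\top E/E_{jj},
$$
with $B^+=A^+$ if $E=0$. When $B\succeq A$, (14) gives $E\succeq0$, and hence $A^+\preceq B^+\preceq(1+\alpha)^2B$. So domination persists, and the final bound in (15) still holds. This proves (13).

Next, $\operatorname{tr}(B^+-A^+)\le(1-1/d)\operatorname{tr}E$. By (13) and (14),
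$$
\operatorname{tr}E\le\operatorname{tr}(B-A)+4.5\,\alpha dL.
$$
Redefine $\sigma_k=\max_i\operatorname{tr}(B_i^{(k)}-A_i^{(k)})/\mu$. This quantity also bounds $\operatorname{dist}(B_i^{(k)},A_i^{(k)})$. It satisfies (16) with the new $\gamma$ and with $d\kappa$ in place of $d$, and $\sigma_0\le2d\kappa\eta$. The rest of the proof is unchanged. ∎

## D PROOF OF THEOREM 4

Let $\theta=\eta/C_0$, where the absolute constant $C_0$ is fixed in Step 2. Put $\delta=e^{-20/\theta}$ and $C=20C_0+3$. Then $n\ge16/\delta$ and $\delta\ge e^{-C/\eta}$. Use Section 4 with $p=\lfloor(n-1)/4\rfloor$ and $N=4p$. Thus $n-4\le N<n$ and $N\delta\ge12$.

**Step 1: a growing sequence.** At $\rho=1+\delta$, every angle $\varphi_j\in[\delta,\pi/2]$ satisfies
$$
\operatorname{Im}\frac{\omega_j}{\rho-\omega_j}=\frac{\rho\sin\varphi_j}{\delta^2+4\rho\sin^2(\varphi_j/2)}\ge\frac1{\pi\varphi_j}.
$$
The other terms of $g$ have positive imaginary part. The first index $j_0$ with $\varphi_{j_0}\ge\delta$ satisfies $2j_0-1\le N\delta/\pi+2\le N\delta/2$. Hence
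$$
|g(1+\delta)|\ge\frac1{2\pi^2}\ln\frac{2p+1}{2j_0-1}\ge\frac{\ln(1/\delta)}{2\pi^2}>\frac1\theta.
$$
Since $g(\rho)\to0$ as $\rho\to\infty$, we may fix $\rho>1+\delta$ with $\theta|g(\rho)|=1$. Choose $y$ with $y^2=\theta\overline{g(\rho)}$, and put $w=g(\rho)y$. Then $|y|=1$ and $\theta Jw=y$. By Lemma 1,
$$
X_{t+1}=X_t+\theta C_t^\top JC_tX_t,\qquad C_tX_t=\rho^tw. \tag{17}
$$

We also need $\langle w,\theta Jw\rangle=\operatorname{Re}g(\rho)$ to be positive. The sum of $\omega/(\rho-\omega)$ over all roots of $\omega^N=-1$ is $-N/(\rho^N+1)$. The roots in the right half-plane contribute $2N\operatorname{Re}g(\rho)$. For each of the $N/2$ roots in the left half-plane,
$$
\operatorname{Re}\frac\omega{\rho-\omega}=\frac12\Big(\frac{\rho^2-1}{|\rho-\omega|^2}-1\Big)\le-\frac1{\rho^2+1}.
$$
Since $\rho^{N-2}\ge1+(N-2)\delta>4$, we conclude that
$$
\operatorname{Re}g(\rho)\ge\frac1{4(\rho^2+1)}-\frac1{2(\rho^N+1)}>0.
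$$

**Step 2: a greedy update that undoes the classical update.** In $\mathbb R^2$, put
$$
B=I+\theta J,\quad s=\frac w{|w|},\quad c=\langle s,Bs\rangle^{1/2},\quad h=\frac{Bs}c,\quad Q=\mathrm{BFGS}(B,I,s)=B-hh^\top+ss^\top.
$$
Step 1 gives $c>1$. Since $Qs=s$ and $\det Q=(1-\theta^2)/c^2<1$, we have $Q\preceq I$. Define
$$
u=\frac{5h-3s}4,\qquad v=\frac{5s-3h}4,\qquad\beta=\frac{5c-3}{5-3c}.
$$
Then $uu^\top-vv^\top=hh^\top-ss^\top$, $\langle u,s\rangle=\beta\langle v,s\rangle$ and $\beta>1$. In $\mathbb R^3$, set
$$
\hat H=\begin{pmatrix}I&u\\u^\top&1\end{pmatrix},\quad
\hat Q=\begin{pmatrix}Q&\beta v\\\beta v^\top&\beta^2\end{pmatrix},\quad
\hat s=\begin{pmatrix}s\\0\end{pmatrix},\quad
\hat h=\begin{pmatrix}h\\\langle u,s\rangle\end{pmatrix},
$$
and $\hat B=\hat Q-\hat H\hat s\hat s^\top\hat H+\hat h\hat h^\top$. These matrices have three properties.

1. The leading $2\times2$ block of $\hat B$ is $B$.
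2. We have $\hat Q\hat s=\hat H\hat s$ and $\langle\hat s,\hat H\hat s\rangle=1$. So $\hat B\hat s=c\hat h$ and $\mathrm{BFGS}(\hat B,\hat H,\hat s)=\hat Q$.
3. The leading block of $\hat B^+:=\mathrm{BFGS}(\hat Q,\hat H,\mathbf e_3)$ is $Q-vv^\top+uu^\top=B$.

For small $\theta$, the matrices $\hat B$ and $\hat H$ are smooth functions of $\theta$ and of the unit vector $s$. At $\theta=0$, they satisfy $\hat B=\hat H\succeq I/2$. By compactness of the circle, there is an absolute constant $C_0\ge2$ such that, for $\theta\le1/C_0$, both are positive definite and $\operatorname{dist}(\hat B,\hat H)\le C_0\theta$.

**Step 3: the instance.** Let $d=2p+1$, write $x=(x',x_d)$, and put $\hat C_tx=(C_tx',x_d)$. For $\epsilon>0$, define
$$
\begin{aligned}
&H_t=\hat C_t^\top\hat H\hat C_t+\epsilon I,\quad B_t^0=\hat C_t^\top\hat B\hat C_t+\epsilon I&&(t\le N),\\
&H_t=B_t^0=\epsilon^{-1}\mathbf e_d\mathbf e_d^\top+\epsilon I&&(N<t\le n).
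\end{aligned}
$$
Then $\operatorname{dist}(B_t^0,H_t)\le\eta$. Let $f_t(x)=\frac12\langle x,H_tx\rangle$, subtract $\langle X_1,x'\rangle$ from $f_n$, and take $x^0=0$.

We claim that, as $\epsilon\to0$, $x^t\to(X_t,0)$ for $1\le t\le N+1$, and the matrix updated at iteration $t\le N$ tends to $\hat C_t^\top\hat B^+\hat C_t$.

Suppose that the matrices updated so far have the claimed limits. The sum of the stored matrices is then $(n-N)\epsilon^{-1}\mathbf e_d\mathbf e_d^\top$ plus a convergent matrix. By properties 1 and 3 and by (4), the leading block of the latter tends to $\sum_{t\le N}C_t^\top BC_t=I$. The inverse of the sum therefore tends to $\operatorname{diag}(I,0)$. In particular, $x^1\to(X_1,0)$.

Now assume that $x^t\to(X_t,0)$ for some $t\le N$. By (17), $\hat C_tx^t$ tends to a positive multiple of $\hat s$. The denominators in the classical update have positive limits. By property 2, its result tends to $\hat C_t^\top\hat Q\hat C_t$.

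The greedy ratio of $\mathbf e_d$ tends to $\beta^2>1$. Every other coordinate has $C_t\mathbf e_j\ne0$, and its ratio has a limit of at most $1$, because $Q\preceq I$. For small $\epsilon$, the greedy rule thus selects $\mathbf e_d$, and the updated matrix has the claimed limit. By (2) and (17),
$$
x^{t+1}=x^t+(\bar B^t)^{-1}(B_t^0-H_t)x^t\longrightarrow(X_t+\theta C_t^\top JC_tX_t,\,0)=(X_{t+1},0).
$$
This proves the claim.

**Step 4: the optimality gap.** In the same way, $\bar H^{-1}\to\operatorname{diag}(I,0)$. Hence $x^\star\to(X_1,0)$ and $2n(f(x^0)-f(x^\star))\to\|X_1\|^2>0$. On the other hand,
$$
2n\big(f(x^{N+1})-f(x^\star)\big)\ge\sum_{t\le N}\|\hat C_t(x^{N+1}-x^\star)\|_{\hat H}^2\longrightarrow\|X_{N+1}-X_1\|^2=(\rho^N+1)^2\|X_1\|^2.
$$
Since $(\rho^N+1)^2>(1+\delta)^{2N}\ge e^{\delta n}$, a sufficiently small $\epsilon$ proves the theorem with $t=N+1$. ∎
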